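\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\frob}{\mathsf{F}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ast}{A_\star}
\newcommand{\Bst}{B_\star}
\newcommand{\Kst}{K_\star}
\newcommand{\Tst}{\Theta_\star}
\DeclareMathOperator{\trace}{Tr}

\title{Learning Linear-Quadratic Regulators \\ from a Stable Policy: the Price of the Warm-up}
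\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a stable policy is not enough for learning in Linear Quadratic Control with polynomial regret: every algorithm pays $\exp(\Omega(d))$ on some $d$-dimensional system that is open-loop stable, fully actuated and cheap to control.
For a $(\kappa_0,\gamma_0)$-strongly stable policy, as in the regret bound of \citet*{ckm}, we determine the price on well-conditioned systems of total dimension $n$: up to logarithmic factors, it is an additive $\kappa_0^4 n^2 \min\{n,1/\gamma_0\}$.
The standard warm-up provably loses another factor of $\kappa_0^2$.
\end{abstract}

\section{Introduction}

Linear-Quadratic (LQ) control has become the basic test case for reinforcement learning with continuous states and actions.
In its adaptive version, a learner steers a linear system with unknown parameters along a single trajectory, and is measured by her regret against the optimal policy.

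The dependence of the regret on the horizon $T$ is now well understood.
\citet{ays} obtained $\widetilde O(\sqrt T)$ regret by a computationally inefficient method.
\citet{ckm} and \citet{mania} attained this rate efficiently, and \citet{sf} and \citet{cassel} proved that it is optimal.

These efficient algorithms do not start from nothing.
Following \citet{dean}, they are given a policy $K_0$ that stabilizes the system, and they begin with a \emph{warm-up} in which they follow $K_0$ and add Gaussian noise to its actions.
Some prior knowledge is necessary, since \citet{chenhazan} showed that a learner who has none suffers regret exponential in the state dimension $d$.

How much a stable policy buys is less clear.
The standing assumption of \citet{ckm} is only that $K_0$ is stable.
Their regret bound (Corollary~5 there) quantifies this by $(\kappa_0,\gamma_0)$-strong stability, and grows as $\kappa_0^6\gamma_0^{-2}\sqrt T$.
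\citet{sf} moved the dependence on $K_0$ into an additive term of worst-case order $\kappa_0^6 n^2/\gamma_0$, where $n$ counts the states and inputs together.
We know of no lower bound on this term.
A learner is free to abandon a poor policy, so one might hope that a system which is cheap to control is also cheap to learn from any stable starting point.

In this paper, we rule out this hope and find the right dependence on $\kappa_0$ and $\gamma_0$.
We first show that stability alone leaves the exponential lower bound in place.
For every $g>1$, the regret is $\exp(\Omega(d))$ even if the input matrix is the identity and the state matrix is nilpotent, has norm $g$, and is known up to an orthogonal change of basis.
We then show that the price of a $(\kappa_0,\gamma_0)$-strongly stable policy on well-conditioned systems is
\begin{equation}\label{eq:psi}
    \Psi = \kappa_0^4\, n^2 \min\{n, 1/\gamma_0\}~.
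\end{equation}
Every algorithm suffers $\Omega(\Psi)$ regret for $\kappa_0$ up to $\exp(\Omega(n))$, and an efficient algorithm attains $\widetilde O(\Psi+\sqrt{n^3T})$.
Its warm-up perturbs the state that is fed to $K_0$, and not only the action.
A change of this kind is needed: with isotropic noise on the actions, of any variance, finding a good policy costs $\Omega(\kappa_0^2\Psi)$.

\subsection{Related work}

The closest result is the lower bound of \citet{chenhazan}, whose state matrix is Gaussian and strongly unstable.
From that work, which builds on \citet{braverman}, we take the idea of exposing a random matrix one product at a time and following the part of the state that is orthogonal to its past.
The argument does not apply directly to stable matrices, as stability constrains all of the entries jointly.
We show that it fails with probability only $\exp(-\Omega(d^2))$.
This is small enough to let us condition a random matrix on being exponentially close to a nilpotent one.
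To bound the probability of that event we use the Hessenberg reduction of a random orthogonal matrix \citep{killip}.

The lower bounds of \citet{sf}, \citet{cassel} and \citet{ziemann} concern the $\sqrt T$ term and do not involve $K_0$.
\citet{tsiamis} obtain exponential lower bounds from underactuated systems that are hard to control even when they are known.
Our systems are controllable in one step, and their Riccati solutions have bounded norm.

On the algorithmic side, \citet{chekan} and \citet{bartos} relax the initial accuracy that the optimistic method of \citet{ckm} requires.
\citet{chenhazan} and \citet{lale} dispense with $K_0$ at an additive cost exponential in the dimension.
Exciting a feedback loop on both sides of the controller is classical in closed-loop identification \citep[e.g.,][]{vandenhof}; our contribution there is to show that it is minimax optimal, while the usual excitation is not.
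The rest of our upper bound adapts known tools: the small-ball analysis of least squares \citep{smtjr}, perturbation bounds for certainty equivalence \citep{mania,sf}, and a fallback to $K_0$ \citep{cassel}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_\frob$ for the Frobenius norm, and $\norm{x}_P^2 = x\tr P x$.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
A standard Gaussian matrix has independent $\calN(0,1)$ entries, and a Haar matrix is uniform on the orthogonal group.

\subsection{Problem Setting and Background}

\paragraph{Linear-Quadratic Control.}
At time $t$ the learner sees a state $x_t\in\R^d$ and picks an action $u_t\in\R^k$.
Let $z_t=(x_t,u_t)$, $n=d+k$ and $\Tst=(\Ast\;\Bst)$.
Starting from $x_1=0$, the costs and transitions are
\[
    c_t = \norm{x_t}^2+\norm{u_t}^2~,
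    \qquad
    x_{t+1} = \Ast x_t+\Bst u_t+w_t~,
\]
where the $w_t\sim\calN(0,I)$ are independent.
Since our subject is the initial policy, we fix the cost matrices and the noise covariance to be the identity throughout.

A policy $u=Kx$ is \emph{stable} if $M=\Ast+\Bst K$ has spectral radius below one.
Its cost matrix is then the solution of $P_K = I+K\tr K+M\tr P_K M$, and its steady-state cost is $J(K)=\trace P_K$.
For other policies we set $J(K)=\infty$.
The optimal policy $\Kst$ has cost matrix $P^\star\preceq P_K$ and cost $J^\star=\trace P^\star$.
With $H_\star=I+\Bst\tr P^\star\Bst$, it is given by $\Kst=-H_\star^{-1}\Bst\tr P^\star\Ast$, and for all $z=(x,u)$,
\begin{equation}\label{eq:bellman}
    \norm{z}^2+\norm{\Tst z}_{P^\star}^2
    =
    \norm{x}_{P^\star}^2+\norm{u-\Kst x}_{H_\star}^2~.
\end{equation}

\paragraph{Problem definition.}
An algorithm chooses $u_t$ from the observed history and an independent random seed, and may know the horizon $T$.
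Its cost over $N$ rounds is $J_N=\sum_{t\le N}c_t$, and its regret is $R_T=J_T-TJ^\star$.
Our lower bounds place no limit on its running time.

\paragraph{Our assumptions.}
The learner is given a policy $K_0$, and numbers $\vartheta,p\ge1$ with $\norm{\Tst}\le\vartheta$ and $\norm{P^\star}\le p$.
\citet{ckm} assume a known bound $\nu\ge J^\star$; one may take $p=\nu$, and conversely $\nu=pd$.
We call a family of systems \emph{well-conditioned} if $\vartheta$ and $p$ are constants.

\subsection{Strong Stability}

\begin{definition}[strong stability; \citealp{online}]
A policy $K$ is \emph{$(\kappa,\gamma)$-strongly stable}, for $\kappa\ge1$ and $0\le\gamma\le1$, if $\norm K\le\kappa$ and $\Ast+\Bst K=HLH^{-1}$ for some $H\succ0$ and $L$ with $\norm H\norm{H^{-1}}\le\kappa$ and $\norm L\le1-\gamma$.
\end{definition}

We allow the marginal case $\gamma=0$, with $1/0=\infty$.
By the polar decomposition, it suffices to find an invertible $H$ with these bounds.
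The definition implies $\norm{(\Ast+\Bst K)^j}\le\kappa(1-\gamma)^j$ for all $j\ge0$.

\section{Hard Systems for Learning in LQRs}\label{sec:systems}

We use two families of systems.
The first shows that stability is not enough, and the second gives the exact dependence on $\kappa_0$ and $\gamma_0$.

\subsection{Hiding a shift}

Let $S$ be the shift on $\R^d$, so that $Se_i=e_{i+1}$ for $i<d$ and $Se_d=0$.
For $g>1$ and an orthogonal matrix $U$, set
\begin{equation}\label{eq:shift}
    \Ast = g\,USU\tr~, \qquad \Bst=I~, \qquad K_0=0~.
\end{equation}
Here $\Ast^d=0$, so $K_0$ is stable with spectral radius zero.
The policy $K=-\Ast$ shows that $P^\star\preceq(1+g^2)I$.
Thus the standing assumptions of \citet{ckm} hold with $\vartheta^2=1+g^2$ and $\nu=(1+g^2)d$.
Only $U$ is unknown.

\subsection{Weak actuators with side effects}\label{sec:weak}

Let $\ell\ge1$, $0<\gamma_0\le1/2$ and $\lambda=1-\gamma_0$.
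The state $x=(s,a,b)$ has three blocks in $\R^m$.
The action is $u=(f,h,v)$, with $f,h\in\R^m$ and $v\in\R^{6m}$.
Hence $d=3m$, $k=8m$ and $n=11m$.
The dynamics are
\begin{equation}\label{eq:weak}
\begin{aligned}
    s_{t+1} &= \lambda s_t + F_1v_t + w_t^s~,\\
    a_{t+1} &= G_1(a_t+f_t/\ell) + G_2s_t + F_2v_t + w_t^a~,\\
    b_{t+1} &= G_3(b_t+h_t/\ell) + G_4f_t + F_3v_t + w_t^b~,
\end{aligned}
\end{equation}
where all entries of the $G_i$ and $F_i$ are independent $\calN(0,256/m)$ variables.
The policy $K_0$ plays
\[
    f=-\ell a~, \qquad h=-\ell b~, \qquad v=0~.
\]

The input $v$ controls the system cheaply, but only once the random matrices have been learned.
Until then, the noise accumulates in $s$ and drives the unstable block $a$.
The only known way to hold $a$ down is the weak input $f$, which must be $\ell$ times larger than $a$.
As a side effect, $f$ drives the unstable block $b$, and holding $b$ down requires an input $h$ that is $\ell$ times larger again.

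Let $F$ be the $3m\times6m$ matrix that stacks $F_1,F_2,F_3$.
We call the system \emph{regular} if every $\norm{G_i}\le48$, the singular values of $F$ lie in $[8,80]$, and each of $G_2,G_4$ has at least $3m/4$ singular values that are at least $1$.

\begin{lemma}\label{lem:regular}
For $m\ge C$, the system \eqref{eq:weak} is regular with probability at least $1-e^{-cm}$.
There is an absolute constant $C_1$ such that every regular system has $\norm{\Tst}\le C_1$ and $\norm{P^\star}\le C_1$, its matrix $\Bst$ has full row rank, and $K_0$ is $(C_1\ell,\gamma_0)$-strongly stable for it.
\end{lemma}

The proof is in Appendix~\ref{app:regular}.
From now on we set $\ell=\kappa_0/C_1$.

\section{Overview of Analysis}\label{sec:analysis}

We now state our main results.
The first concerns a policy that is merely stable.

\begin{theorem}\label{thm:shift}
For every $g>1$ there are $d_g,c_g>0$ such that the following holds for $T\ge d\ge d_g$.
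For every algorithm there is an orthogonal $U$ such that, on the system \eqref{eq:shift},
\[
    \E R_T \ge g^{(1-1/g)^2 d/60}~.
\]
The cost $J_d$ of the first $d$ rounds exceeds the same bound with probability at least $1-e^{-c_gd}$.
\end{theorem}

This is consistent with the bound of \citet{ckm}, because here $\kappa_0\ge g^{d-1}$.
It shows that a dependence on $\kappa_0$ is unavoidable.
The next two theorems determine this dependence; recall $\Psi$ from \eqref{eq:psi}.

\begin{theorem}\label{thm:lower}
Let $m\ge C$, $C\le\kappa_0\le e^{cn}$, $0<\gamma_0\le1/2$ and $T\ge n$.
For every algorithm there is a regular system \eqref{eq:weak} on which
\[
    \E R_T\ge c\Psi
    \qquad\text{and}\qquad
    \Pr[J_n\ge c\Psi]\ge1-e^{-cn}~.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an algorithm that, given $T,\vartheta,p,\kappa_0$ and a $(\kappa_0,\gamma_0)$-strongly stable policy with $\gamma_0\ge0$, guarantees
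\[
    \E R_T \le C\vartheta^2p^6\,\bigl(\Psi+\sqrt{n^3T}\bigr)\log^2(\kappa_0p\vartheta nT)~.
\]
It solves at most two least-squares problems and two Riccati equations.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Take the parameters of Theorem~\ref{thm:lower}.
Over all systems with $\norm{\Tst},\norm{P^\star}\le C_1$ and all $(\kappa_0,\gamma_0)$-strongly stable initial policies, the minimax expected regret lies between $c\Psi$ and $C\Psi\log^2(\kappa_0T)$ for every horizon $n\le T\le\Psi^2/n^3$.
\end{corollary}

For longer horizons the term $\sqrt{n^3T}$ dominates.
This is the rate that \citet{sf} proved optimal when $d$ and $k$ are comparable.
We do not determine the best dependence on $p$ and $\vartheta$, or on $d$ and $k$ separately.

\begin{remark}
For the system \eqref{eq:shift}, the choice $H=U\operatorname{diag}(g,\ldots,g^d)U\tr$ shows that $K_0$ is $(g^{d-1},0)$-strongly stable.
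By Theorem~\ref{thm:upper}, the exponent in Theorem~\ref{thm:shift} therefore has the right order in $d$.
The condition $g>1$ is also sharp, since for $g\le1$ the regret is $\widetilde O(d^3+\sqrt{d^3T})$.
\end{remark}

The rest of this section proves Theorem~\ref{thm:lower} from two lemmas, whose proofs are in Appendix~\ref{app:analysis}.
Theorems~\ref{thm:shift} and~\ref{thm:upper} are treated in Sections~\ref{sec:shift} and~\ref{sec:warmup}.

\subsection{Early cost is not recovered}

Our lower bounds concern the first few rounds.
They extend to all horizons because no algorithm can beat $J^\star$ by much later on.

\begin{lemma}\label{lem:refund}
For every algorithm and all $N\le T$, we have $\E R_T\ge\E J_N-(N+p)J^\star$.
\end{lemma}

\subsection{Absence of cancellation}

Each round reveals a single product with each block row of \eqref{eq:weak}.
While the number of rounds is a small fraction of $m$, the learner cannot find a vector that a block row shrinks.
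In particular, she cannot use $v$ to cancel any of the other terms.

\begin{lemma}\label{lem:nocancel}
Fix an algorithm and draw the system \eqref{eq:weak} at random.
With probability at least $1-3e^{-m/32}$, for all $t\le m/32$,
\begin{gather*}
    \norm{s_{t+1}}^2\ge\frac m4\sum_{i=0}^{t-1}\lambda^{2i}~,\\
    \norm{a_{t+1}}\ge2\max\bigl\{\norm{a_t+f_t/\ell},\,\norm{s_t}\bigr\}~,
    \qquad
    \norm{b_{t+1}}\ge2\max\bigl\{\norm{b_t+h_t/\ell},\,\norm{f_t}\bigr\}~.
\end{gather*}
\end{lemma}

\subsection{Regret analysis}

Since $\gamma_0\le1/2$, we have $\lambda^{2i}\ge1/16$ whenever $i\le1/\gamma_0$.
Hence, for $j\ge8$,
\begin{equation}\label{eq:sum}
    \sum_{t=4}^{j}\sum_{i=0}^{t-4}\lambda^{2i}\ \ge\ c\,j\min\{j,1/\gamma_0\}~.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $j=\lfloor m/128\rfloor$.
The range of $\kappa_0$ ensures that $1\le\ell^2\le2^j$.
For a sequence $y$ write $|y|_i^2=\sum_{t\le i}\norm{y_t}^2$, and let $X=\sqrt{J_{4j}}$.

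Suppose that the event of Lemma~\ref{lem:nocancel} holds.
Then $\norm{a_t}\le\norm{f_t}/\ell+\norm{a_{t+1}}/2$ for $t\le4j$, and so $|a|_i\le|f|_i/\ell+|a|_{i+1}/2$.
We iterate this $j$ times and treat $b$ in the same way.
For $i\le3j$ this gives
\[
    |a|_i\le\frac{2|f|_{i+j}}{\ell}+\frac{X}{\ell^2}~,
    \qquad
    |b|_i\le\frac{2|h|_{i+j}}{\ell}+\frac{X}{\ell^2}\le\frac{3X}{\ell}~.
\]
The lemma also gives $2|s|_i\le|a|_{i+1}$ and $2|f|_i\le|b|_{i+1}$.
Therefore
\[
    2|s|_j
    \le|a|_{j+1}
    \le\frac{2|f|_{2j+1}}{\ell}+\frac{X}{\ell^2}
    \le\frac{|b|_{2j+2}}{\ell}+\frac{X}{\ell^2}
    \le\frac{4X}{\ell^2}~.
\]
By the lower bound on $\norm{s_t}$ and \eqref{eq:sum},
\[
    J_n\ge X^2\ge\tfrac14\ell^4|s|_j^2\ge c\,\ell^4mj\min\{j,1/\gamma_0\}\ge c\Psi~.
\]

With probability at least $1-e^{-cn}$, this inequality holds and the system is regular (Lemma~\ref{lem:regular}).
By averaging, it holds with that probability on some fixed regular system.
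On this system Lemma~\ref{lem:refund} gives $\E R_T\ge c\Psi-Cn^2$.
The last term is absorbed because $\Psi\ge\kappa_0^4n^2$ and $\kappa_0\ge C$.
\end{proof}

\section{The hidden shift}\label{sec:shift}

In this section we prove Theorem~\ref{thm:shift}.
We compare \eqref{eq:shift} with the \emph{reference system}
\[
    \Ast=g\,\Pi O~, \qquad \Bst=I~,
\]
where $O$ is a Haar matrix and $\Pi=I-e_1e_1\tr$.
We first show that the reference system is close to a hidden shift with a probability that is not too small.

\begin{lemma}\label{lem:near}
Let $0<\epsilon<1$.
With probability at least $(\epsilon/2)^d$, there is an orthogonal $U=U(O)$ with $\norm{\Pi O-USU\tr}\le2\epsilon\sqrt d$.
\end{lemma}

\begin{proof}
We build an orthonormal basis $v_1=e_1,v_2,\ldots,v_d$ whose spans $V_j=\operatorname{span}(v_1,\ldots,v_j)$ satisfy $OV_{j-1}\subset V_j$.
Let $j<d$, and suppose that $v_1,\ldots,v_j$ have been built from $Ov_1,\ldots,Ov_{j-1}$.
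The orthogonal complement of $OV_{j-1}$ is $\R y_j\oplus V_j^\perp$, for a unit vector $y_j\in V_j$.
Given the past, $Ov_j$ is uniform on the unit sphere of this space (Lemma~\ref{lem:lazy}).
Define $\alpha_j$ and the unit vector $v_{j+1}\perp V_j$ by
\[
    Ov_j=\alpha_jy_j+\sqrt{1-\alpha_j^2}\;v_{j+1}~.
\]
The space has dimension at least two.
The projection of $Ov_j$ on a fixed plane in it through $y_j$ has a uniform direction, so
\[
    \Pr\bigl[|\alpha_j|\le\epsilon\mid\text{past}\bigr]\ge\tfrac2\pi\arcsin\epsilon\ge\epsilon/2~.
\]
Thus all $|\alpha_j|\le\epsilon$ with probability at least $(\epsilon/2)^d$.
In that case $\norm{Ov_j-v_{j+1}}^2\le2\epsilon^2$ for all $j<d$.

Let $U$ have columns $v_1,\ldots,v_d$, and let $\Delta=\Pi O-USU\tr$.
For $j<d$ we have $\Delta v_j=\Pi(Ov_j-v_{j+1})$.
For the last vector, $Ov_j\perp Ov_d$ gives
\[
    \norm{\Delta v_d}^2
    =\sum_{j<d}\langle v_{j+1},Ov_d\rangle^2
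    =\sum_{j<d}\langle v_{j+1}-Ov_j,Ov_d\rangle^2
    \le2d\epsilon^2~.
\]
Hence $\norm\Delta_\frob^2\le4d\epsilon^2$.
\end{proof}

We will need $\epsilon$ to be exponentially small in $d$, so the probability above is only $\exp(-\Theta(d^2))$.
The next lemma shows that keeping the state of the reference system small is less likely still.

\begin{lemma}\label{lem:growth}
Let $q$ be an even integer with $2\le q\le(1-1/g)d/3$.
For every algorithm and every $D>0$, the reference system satisfies
\[
    \Pr\bigl[\norm{x_{q+2}}\le D\bigr]\le D^q\,g^{-q^2/2}~.
\]
\end{lemma}

\begin{proof}
Let $E_t=\operatorname{span}(x_1,\ldots,x_t)$, which has dimension at most $t-1$ since $x_1=0$.
Let $r_t$ be the distance from $x_t$ to $E_{t-1}$.
We bound the negative moments of $r_t$; the bounds also show, inductively, that $r_t>0$ almost surely.
As $r_2=\norm{u_1+w_1}$, Lemma~\ref{lem:moment} gives $\E r_2^{-q}\le1$.

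Fix $2\le t\le q+1$.
Condition on the seed, on all of the noise, and on $Ox_1,\ldots,Ox_{t-1}$.
These determine $x_1,\ldots,x_t$ and $u_t$.
The component of $x_t$ orthogonal to $E_{t-1}$ is $r_ty$ for a unit vector $y$.
By Lemma~\ref{lem:lazy}, $Oy$ is uniform on the unit sphere of $(OE_{t-1})^\perp$, a space of dimension between $d-q+1$ and $d$.

Together, $E_t$, $OE_{t-1}$ and $e_1$ span at most $2t-2\le2q$ dimensions.
Choose a subspace of dimension $d-2q$ orthogonal to all three, and let $\Pi'$ be the projection on it.
Since $\Pi'\Pi=\Pi'$,
\[
    r_{t+1}\ge\norm{\Pi'x_{t+1}}=g\,r_t\,\norm{\Pi'(\mu+Oy)}
\]
for a vector $\mu$ that is fixed by the conditioning.
By Lemma~\ref{lem:moment} and $d-3q\ge d/g$, the conditional expectation of $r_{t+1}^{-q}$ is at most
\[
    (g\,r_t)^{-q}\Bigl(\frac{d}{d-3q}\Bigr)^{q/2}\le g^{-q/2}\,r_t^{-q}~.
\]
After $q$ such steps, $\E r_{q+2}^{-q}\le g^{-q^2/2}$.
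The lemma follows from $\norm{x_{q+2}}\ge r_{q+2}$ and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $q$ be the largest integer allowed in Lemma~\ref{lem:growth}.
Set $D=g^{q^2/(12d)}$ and $\epsilon=D^{-2}$.
Let $\mathcal B$ be the event that $\norm{x_t}\le D$ for all $t\le d$, and let $\mathcal E$ be the event of Lemma~\ref{lem:near}.
For the reference system, the two lemmas give
\[
    \Pr[\mathcal B\mid\mathcal E]
    \le(2D^2)^d\,D^q\,g^{-q^2/2}
    \le2^dD^{3d}g^{-q^2/2}
    =2^dg^{-q^2/4}~.
\]
Since $\mathcal E$ depends on $O$ alone, we may fix one $O\in\mathcal E$ for which $\mathcal B$ has probability at most $2^dg^{-q^2/4}$.

Now replace $g\Pi O$ by $gUSU\tr$, where $U=U(O)$.
Stop the trajectory at time $d$, or earlier if $\norm{x_t}>D$; the stopped trajectory determines $\mathcal B$.
Given the same history, the next states in the two systems are Gaussian with identity covariance.
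Before stopping, their means differ by at most $2g\epsilon\sqrt d\,D$.
By the chain rule, the Kullback--Leibler divergence between the two stopped trajectories is at most $2g^2d^2\epsilon^2D^2$.
By Pinsker's inequality, their total variation distance is at most $gd/D$.
Hence, on the system \eqref{eq:shift},
\[
    \Pr[J_d\le D^2]\le\Pr[\mathcal B]\le2^dg^{-q^2/4}+gd/D~.
\]

As $q\ge(1-1/g)d/3-2$, for $d\ge d_g$ the right-hand side is at most $e^{-c_gd}\le1/2$, and $D^2\ge g^{(1-1/g)^2d/55}$.
Lemma~\ref{lem:refund} gives $\E R_T\ge D^2/2-(d+1+g^2)(1+g^2)d$, which exceeds the stated bound for large $d$.
\end{proof}

\section{Warm-up Using Perturbed Observations}\label{sec:warmup}

We turn to Theorem~\ref{thm:upper}.
Playing $K_0x_t$ plus noise of unit variance identifies $\Bst$ and $\Ast+\Bst K_0$, but recovering $\Ast$ from them multiplies the error by $\norm{K_0}$.
\citet{ckm} compensate with noise of variance $2\kappa_0^2$, which the closed loop then amplifies.
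Algorithm~\ref{alg:warmup} uses large noise only along the directions in which $K_0$ is large.

\begin{algorithm}[h]
\caption{Warm-up with perturbed observations}\label{alg:warmup}
\begin{algorithmic}[1]
    \STATE {\bf input}: policy $K$, length $N$.
    \FOR{$t=1,\ldots,N$}
        \STATE {\bf draw} independent $\xi_t\sim\calN(0,I_d)$ and $\eta_t\sim\calN(0,I_k)$.
        \STATE {\bf play} $u_t=K(x_t+\xi_t)+\eta_t$.
    \ENDFOR
    \STATE {\bf estimate} $\widehat\Theta=\bigl(\sum_{t\le N}x_{t+1}z_t\tr\bigr)V^{-1}$, where $V=\sum_{t\le N}z_tz_t\tr$.
    \STATE {\bf return} the optimal policy $\widehat K$ of the system $\widehat\Theta$.
\end{algorithmic}
\end{algorithm}

The extra noise is cheap.
With $M=\Ast+\Bst K$, it propagates through the matrices
\begin{equation}\label{eq:cheap}
    M^j\Bst K=M^{j+1}-M^j\Ast~,
\end{equation}
whose norms are of order $\kappa$ rather than $\kappa^2$.
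The next three lemmas bound the cost of the warm-up, its accuracy, and the quality of its output.

\begin{lemma}\label{lem:cost}
Run Algorithm~\ref{alg:warmup} from a state $x_1$ with a $(\kappa,\gamma)$-strongly stable $K$, and let $\tau=\min\{N,1/\gamma\}$.
Then
\[
    \E J_N\le2\kappa^4\tau\norm{x_1}^2+13\vartheta^2\kappa^4nN\tau~,
    \qquad
    \E\norm{x_{N+1}}^2\le\kappa^2\norm{x_1}^2+6\vartheta^2\kappa^2d\tau~.
\]
\end{lemma}

\begin{lemma}\label{lem:estimate}
Run Algorithm~\ref{alg:warmup} with any $x_1$ and $K$, which may depend on earlier data.
Let $\bar J\ge\max\{N,\E J_N\}$, $0<\delta\le1/2$ and $N\ge Cn\log(\bar J/\delta)$.
With probability at least $1-\delta$, the matrix $V$ is invertible and $\norm{\widehat\Theta-\Tst}^2\le Cn\log(\bar J/\delta)/N$.
\end{lemma}

\begin{lemma}\label{lem:perturb}
If $\norm{\widehat\Theta-\Tst}\le r\le1/(14p)$, then $\widehat K$ exists and is $(\sqrt{2p},1/(4p))$-strongly stable for $\Tst$.
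Moreover, $J(\widehat K)\le2J^\star$ and $J(\widehat K)-J^\star\le C\vartheta^2p^6d\,r^2$.
\end{lemma}

On a well-conditioned system, $\widetilde O(n)$ rounds of total expected cost $\widetilde O(\Psi)$ therefore turn $K_0$ into a policy $K_1$ with $J(K_1)\le2J^\star$.
We then run the warm-up again with $K_1$ for about $\sqrt{nT}$ rounds, and commit to the result.
Appendix~\ref{app:warmup} contains the proofs of the lemmas and of Theorem~\ref{thm:upper}.

Finally, we show that the usual warm-up cannot be tuned to do as well.
An \emph{isotropic warm-up} fixes some $\sigma>0$ and plays $u_t\sim\calN(K_0x_t,\sigma^2I)$ until a stopping time of its choice.
It then outputs a policy $K_1$, computed from its data in any way.
The warm-up of \citet{ckm} has this form.

\begin{theorem}\label{thm:isotropic}
Let $m,\kappa_0,\gamma_0$ be as in Theorem~\ref{thm:lower}.
For every isotropic warm-up there is a regular system \eqref{eq:weak} on which, with probability at least $0.9$, either $J(K_1)\ge c\kappa_0^2J^\star$ or the cost of the warm-up is at least $c\kappa_0^2\Psi$.
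\end{theorem}

Thus the power $\kappa_0^6$ in the bound of \citet{ckm} is tight for their warm-up, while the best power over all algorithms is $\kappa_0^4$.
The proof is in Appendix~\ref{app:isotropic}.

\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{ays}
Y.~Abbasi-Yadkori and C.~Szepesv\'ari.
Regret bounds for the adaptive control of linear quadratic systems.
In \emph{COLT}, 2011.

\bibitem[Abbasi-Yadkori et~al.(2011)]{aps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits.
In \emph{NeurIPS}, 2011.

\bibitem[Abbaszadeh~Chekan and Langbort(2024)]{chekan}
J.~Abbaszadeh~Chekan and C.~Langbort.
Any-time regret-guaranteed algorithm for control of linear quadratic systems.
arXiv:2406.07746, 2024.

\bibitem[Anderson(1955)]{anderson}
T.~W. Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
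\emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem[Bartos et~al.(2026)]{bartos}
M.~Bartos, B.~D. Lee, L.~Treven, A.~Krause, F.~D\"orfler, and M.~N. Zeilinger.
Optimistic online LQR via intrinsic rewards.
arXiv:2603.28938, 2026.

\bibitem[Braverman et~al.(2020)]{braverman}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth.
The gradient complexity of linear regression.
In \emph{COLT}, 2020.

\bibitem[Cassel et~al.(2020)]{cassel}
A.~Cassel, A.~Cohen, and T.~Koren.
Logarithmic regret for learning linear quadratic regulators efficiently.
In \emph{ICML}, 2020.

\bibitem[Chen and Hazan(2021)]{chenhazan}
X.~Chen and E.~Hazan.
Black-box control for linear dynamical systems.
In \emph{COLT}, 2021.

\bibitem[Cohen et~al.(2018)]{online}
A.~Cohen, A.~Hassidim, T.~Koren, N.~Lazic, Y.~Mansour, and K.~Talwar.
Online linear quadratic control.
In \emph{ICML}, 2018.

\bibitem[Cohen et~al.(2019)Cohen, Koren, and Mansour]{ckm}
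A.~Cohen, T.~Koren, and Y.~Mansour.
Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret.
In \emph{ICML}, 2019. arXiv:1902.06223.

\bibitem[Davidson and Szarek(2001)]{ds}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem[Dean et~al.(2018)]{dean}
S.~Dean, H.~Mania, N.~Matni, B.~Recht, and S.~Tu.
Regret bounds for robust adaptive control of the linear quadratic regulator.
In \emph{NeurIPS}, 2018.

\bibitem[Killip and Nenciu(2004)]{killip}
R.~Killip and I.~Nenciu.
Matrix models for circular ensembles.
\emph{Int. Math. Res. Not.}, 2004(50):2665--2701, 2004.

\bibitem[Lale et~al.(2022)]{lale}
S.~Lale, K.~Azizzadenesheli, B.~Hassibi, and A.~Anandkumar.
Reinforcement learning with fast stabilization in linear dynamical systems.
In \emph{AISTATS}, 2022.

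\bibitem[Mania et~al.(2019)]{mania}
H.~Mania, S.~Tu, and B.~Recht.
Certainty equivalence is efficient for linear quadratic control.
In \emph{NeurIPS}, 2019.

\bibitem[Simchowitz and Foster(2020)]{sf}
M.~Simchowitz and D.~J. Foster.
Naive exploration is optimal for online LQR.
In \emph{ICML}, 2020.

\bibitem[Simchowitz et~al.(2018)]{smtjr}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht.
Learning without mixing: Towards a sharp analysis of linear system identification.
In \emph{COLT}, 2018.

\bibitem[Tsiamis et~al.(2022)]{tsiamis}
A.~Tsiamis, I.~Ziemann, M.~Morari, N.~Matni, and G.~J. Pappas.
Learning to control linear systems can be hard.
In \emph{COLT}, 2022.

\bibitem[Van~den Hof and Schrama(1995)]{vandenhof}
P.~M.~J. Van~den Hof and R.~J.~P. Schrama.
Identification and control: closed-loop issues.
\emph{Automatica}, 31(12):1751--1770, 1995.

\bibitem[Ziemann and Sandberg(2025)]{ziemann}
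I.~Ziemann and H.~Sandberg.
Regret lower bounds for learning linear quadratic Gaussian systems.
\emph{IEEE Trans. Automat. Control}, 70(1):159--173, 2025.

\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Concentration inequalities}

We use three published results.

\begin{theorem}[\citealp{ds}]\label{thm:ds}
Let $G$ be a standard Gaussian $i\times j$ matrix with $i\ge j$, and let $t\ge0$.
Each of the bounds $\norm G\le\sqrt i+\sqrt j+t$ and $\sigma_{\min}(G)\ge\sqrt i-\sqrt j-t$ holds with probability at least $1-e^{-t^2/2}$.
\end{theorem}

\begin{theorem}[\citealp{anderson}]\label{thm:anderson}
If the density of a random vector $X$ is a non-increasing function of the norm, then $\Pr[\norm{\mu+X}\le r]\le\Pr[\norm X\le r]$ for all $\mu$ and $r$.
\end{theorem}

\begin{theorem}[\citealp{aps}]\label{thm:aps}
Let $(\mathcal F_t)$ be a filtration.
Let $z_t$ be $\mathcal F_{t-1}$-measurable, and let $\omega_t$ be $\mathcal F_t$-measurable with law $\calN(0,1)$ given $\mathcal F_{t-1}$.
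Put $V=\sum_{t\le N}z_tz_t\tr$.
With probability at least $1-\delta$,
\[
    \Bigl\|\sum_{t\le N}\omega_tz_t\Bigr\|_{(I+V)^{-1}}^2\le\log\det(I+V)+2\log(1/\delta)~.
\]
\end{theorem}

\subsection{Technical Lemmas}

The first lemma is the standard principle behind adaptive query lower bounds.

\begin{lemma}\label{lem:lazy}
Let $G$ be a standard Gaussian or Haar matrix, and let $\omega$ be independent of $G$.
Let $y_1,y_2,\ldots$ be orthonormal, where $y_t$ is a function of $\omega,Gy_1,\ldots,Gy_{t-1}$.
Given these variables, $Gy_t$ is standard Gaussian in the first case.
In the second case it is uniform among the unit vectors orthogonal to $Gy_1,\ldots,Gy_{t-1}$.
\end{lemma}

\begin{proof}
We claim that, under this conditioning, the restriction of $G$ to $\{y_1,\ldots,y_{t-1}\}^\perp$ is standard Gaussian in the first case, and a uniform isometry onto $\{Gy_1,\ldots,Gy_{t-1}\}^\perp$ in the second.
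This is clear for $t=1$.
If it holds for $t$, then $y_t$ is fixed by the conditioning, and we may take it as the first basis vector of the domain.
The first column of a Gaussian or Haar matrix has the stated law.
Given that column, the others are Gaussian, or a uniform orthonormal basis of its complement.
This is the claim for $t+1$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $q$ be an even integer with $2\le q<j$.
If $\zeta\sim\calN(0,I_j)$, then $\E\norm{\mu+\zeta}^{-q}\le(j-q)^{-q/2}$ for all $\mu$.
If $\theta$ is uniform on the unit sphere of $\R^i$ and $\Pi'$ is an orthogonal projection of rank $j\le i-2$, then $\E\norm{\Pi'(\mu+\theta)}^{-q}\le(i/(j-q))^{q/2}$ for all $\mu$.
\end{lemma}

\begin{proof}
On the unit ball of the range of $\Pi'$, the density of $\Pi'\theta$ is proportional to $(1-\norm y^2)^{(i-j-2)/2}$.
So in both cases Theorem~\ref{thm:anderson} allows us to take $\mu=0$.
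The first claim then follows from the chi-square moment $\E\norm\zeta^{-q}=1/((j-2)(j-4)\cdots(j-q))$.
For the second, write $\zeta'\sim\calN(0,I_i)$ as $\norm{\zeta'}\theta$, with independent factors.
Then $\E\norm{\Pi'\zeta'}^{-q}=\E\norm{\zeta'}^{-q}\,\E\norm{\Pi'\theta}^{-q}$, and $\E\norm{\zeta'}^{-q}\ge i^{-q/2}$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:product}
Let $X,Y$ be $m\times m$ matrices.
If $X$ has at most $i$ singular values below $\alpha$ and $Y$ has at most $j$ below $\beta$, then $XY$ has at most $i+j$ singular values below $\alpha\beta$.
\end{lemma}

\begin{proof}
There are subspaces $W_X$ and $W_Y$, of codimensions at most $i$ and $j$, on which $\norm{Xy}\ge\alpha\norm y$ and $\norm{Yy}\ge\beta\norm y$, respectively.
The subspace $\{y\in W_Y:Yy\in W_X\}$ has codimension at most $i+j$, and on it $\norm{XYy}\ge\alpha\beta\norm y$.
\end{proof}

\begin{lemma}\label{lem:smallball}
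Let $X$ be a nonzero positive semidefinite quadratic form in independent standard Gaussians.
Then $\Pr[X\le\epsilon\,\E X]\le\sqrt{e\epsilon}$ for all $\epsilon>0$.
\end{lemma}

\begin{proof}
If the form has eigenvalues $\beta_i$, then $\E e^{-tX}=\prod_i(1+2t\beta_i)^{-1/2}\le(2t\,\E X)^{-1/2}$.
Apply Markov's inequality with $t=1/(2\epsilon\,\E X)$.
\end{proof}

\section{Proofs of Sections~\ref{sec:systems} and~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

\begin{proof}
Each random matrix is $16/\sqrt m$ times a standard Gaussian one.
Apply Theorem~\ref{thm:ds} to the $G_i$, to $F\tr$, and to the first $\lceil3m/4\rceil$ columns of $G_2$ and of $G_4$.
Regularity follows with probability $1-e^{-cm}$, because
\[
    16\cdot2<48~,\quad
    16(\sqrt6-\sqrt3)>8~,\quad
    16(\sqrt6+\sqrt3)<80~,\quad
    16\bigl(1-\sqrt{3/4}\bigr)>1~.
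\]

Fix a regular system.
Since $\ell\ge1$, we have $\norm{\Tst}\le C$.
The matrix $F$ has a right inverse $F^+$ of norm at most $1/8$, so $\Bst$ has full row rank.
The policy $K$ given by $f=h=0$ and $v=-F^+\Ast x$ has closed-loop matrix zero.
Hence $\norm{P^\star}\le1+\norm K^2\le C$.

We have $\norm{K_0}=\ell$, and the closed loop of $K_0$ is
\begin{equation}\label{eq:closed}
    (s,a,b)\ \mapsto\ (\lambda s,\ G_2s,\ -\ell G_4a)~.
\end{equation}
Introduce the coordinates
\[
    \tilde a=a-\frac{G_2s}{\lambda}~,
    \qquad
    \tilde b=\frac1{96}\Bigl(\frac b\ell+\frac{G_4G_2s}{\lambda^2}\Bigr)~.
\]
In them the map is $(s,\tilde a,\tilde b)\mapsto(\lambda s,0,-G_4\tilde a/96)$, whose norm is at most $\max\{\lambda,1/2\}=1-\gamma_0$.
The change of coordinates is $\operatorname{diag}(I,I,I/\ell)$, followed by a block triangular matrix which, like its inverse, has norm at most $C$.
Its condition number is therefore at most $C\ell$.
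\end{proof}

\subsection{Proof of Lemma~\ref{lem:refund}}

\begin{proof}
We may assume $\E J_T<\infty$.
By \eqref{eq:bellman},
\[
    \E c_t\ge J^\star+\E\norm{x_t}_{P^\star}^2-\E\norm{x_{t+1}}_{P^\star}^2~.
\]
Let $D_j=\E[J_{N+j}-J_N]$.
Summing over $N<t\le N+j$ and using $\norm{x_t}_{P^\star}^2\le p\,c_t$, we get $D_j\ge jJ^\star-p(D_{j+1}-D_j)$ for $0\le j<T-N$.
That is, $D_{j+1}\ge(1-1/p)D_j+jJ^\star/p$.
Induction from $D_0=0$ gives $D_j\ge(j-p)J^\star$, and the case $j=T-N$ is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nocancel}}

\begin{proof}
Let $N=\lfloor m/32\rfloor$, and consider one of the three lines of \eqref{eq:weak}.
Its random part is $(16/\sqrt m)Gq_t+w'_t$.
Here $G$ is a standard Gaussian matrix with $m$ rows, $w'_t$ is the noise of that line, and $q_t$ is
\[
    v_t~,\qquad (a_t+f_t/\ell,\,s_t,\,v_t)~,\qquad\text{or}\qquad(b_t+h_t/\ell,\,f_t,\,v_t)~,
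\]
respectively.
Let $\omega$ consist of the seed, all of the noise, and the matrices of the other two lines.
Then $q_t$ is a function of $\omega,Gq_1,\ldots,Gq_{t-1}$.

By Gram--Schmidt, choose orthonormal $y_1,\ldots,y_N$ with $q_t\in\operatorname{span}(y_1,\ldots,y_t)$.
When $q_t$ adds no new direction, pick $y_t$ by any fixed rule.
By Lemma~\ref{lem:lazy}, the vectors $Gy_t$ are standard Gaussian, and independent of each other and of $\omega$.
So the $m\times2N$ matrix with columns $Gy_1,\ldots,Gy_N,w'_1,\ldots,w'_N$ is standard Gaussian.
By Theorem~\ref{thm:ds}, its smallest singular value is at least $\sqrt m/2$ with probability at least $1-e^{-m/32}$.
On this event,
\[
    \Bigl\|\frac{16}{\sqrt m}Gq+\sum_{i\le N}\beta_iw'_i\Bigr\|^2\ge64\norm q^2+\frac m4\norm\beta^2
    \qquad\text{for all } q\in\operatorname{span}(q_1,\ldots,q_N),\ \beta\in\R^N.
\]
For $a_{t+1}$ and $b_{t+1}$, take $q=q_t$ and $\beta=e_t$.
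For $s_{t+1}$, take $q=\sum_{i\le t}\lambda^{t-i}v_i$, with $\beta_i=\lambda^{t-i}$ for $i\le t$ and $\beta_i=0$ otherwise.
A union bound over the three lines completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:warmup}}\label{app:warmup}

\subsection{Proof of Lemma~\ref{lem:cost}}

\begin{proof}
The state obeys $x_{t+1}=Mx_t+\Bst K\xi_t+\Bst\eta_t+w_t$.
By \eqref{eq:cheap}, the matrices $M^j\Bst K$, $M^j\Bst$ and $M^j$ have norms at most $\kappa(1-\gamma)^j$ times $1+\vartheta$, $\vartheta$ and $1$, respectively.
Each has $d$ rows, and $\sum_{j<N}(1-\gamma)^{2j}\le\tau$.
Hence, for $t\le N+1$,
\[
    \E\norm{x_t}^2\le\kappa^2(1-\gamma)^{2(t-1)}\norm{x_1}^2+6\vartheta^2\kappa^2d\tau~.
\]
Finally, $\E c_t\le2\kappa^2\,\E\norm{x_t}^2+\kappa^2n$, and we sum over $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:estimate}}

\begin{proof}
Let $\beta=3\bar J/\delta$.
Since $\trace V=J_N$, Markov's inequality gives $\norm V\le\beta$ with probability at least $1-\delta/3$.

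Fix a unit vector $y=(y',y'')\in\R^d\times\R^k$, and let $t\ge2$.
Given everything up to the choice of $u_{t-1}$, the variable $y\tr z_t$ is Gaussian with variance
\[
    \norm{y'+K\tr y''}^2+\norm{K\tr y''}^2+\norm{y''}^2\ge\tfrac12\norm{y'}^2+\norm{y''}^2\ge\tfrac12~.
\]
The conditional expectation of $\exp(-(y\tr z_t)^2)$ is thus at most $2^{-1/2}$.
It follows that
\[
    \Pr[y\tr Vy\le N/8]\le e^{N/8}\,2^{-(N-1)/2}\le2e^{-N/5}~.
\]
Take a net of the unit sphere with mesh $\sqrt{N/(32\beta)}$ and at most $(288\beta)^{n/2}$ points.
By the assumption on $N$, with probability at least $1-\delta/3$ all of its points have $\norm y_V\ge\sqrt{N/8}$.
Together with $\norm V\le\beta$, this gives $V\succeq(N/32)I\succeq I$.

Let $Y=\sum_{t\le N}w_tz_t\tr$.
Take a $1/2$-net of the unit sphere of $\R^d$ with at most $5^d$ points, and apply Theorem~\ref{thm:aps} with $\omega_t=y\tr w_t$ for each of its points $y$.
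With probability at least $1-\delta/3$,
\[
    \norm{Y(I+V)^{-1/2}}^2\le4\log\det(I+V)+8\log(3\cdot5^d/\delta)~.
\]
On the three events, $\log\det(I+V)\le n\log(1+\beta)$ and $V^{-1}\preceq2(I+V)^{-1}$.
Since $\widehat\Theta-\Tst=YV^{-1}$, we get $\norm{\widehat\Theta-\Tst}^2\le(64/N)\norm{Y(I+V)^{-1/2}}^2\le Cn\log(\bar J/\delta)/N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:perturb}}

\begin{proof}
Suppose that a policy $K$ has cost matrix $P$ on a system $\Theta$, and that $\norm{\Theta'-\Theta}\le r\le1$.
For $z=(x,Kx)$ we have $\norm{\Theta z}_P^2=\norm x_P^2-\norm z^2\le\norm P\norm z^2$.
Expanding the square gives
\[
    \norm{\Theta'z}_P^2\le\norm x_P^2-(1-3r\norm P)\norm z^2~.
\]
If $3r\norm P<1$, summing along a trajectory shows that $K$ is stable for $\Theta'$, with cost matrix at most $P/(1-3r\norm P)$.

Apply this to $\Kst$.
Then $\widehat\Theta=(\widehat A\;\widehat B)$ is stabilizable, and its optimal cost matrix satisfies $\widehat P\preceq P^\star/(1-3pr)$.
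In particular $\norm{\widehat P}\le4p/3$.
Applying it to $\widehat K$ in the other direction gives
\[
    P^\star\preceq P_{\widehat K}\preceq\frac{\widehat P}{1-4pr}\preceq\frac{P^\star}{1-7pr}\preceq2P^\star~.
\]
Hence $J(\widehat K)\le2J^\star$ and $\norm{\widehat P-P^\star}\le4p^2r$.
Let $M=\Ast+\Bst\widehat K$.
We have $I+\widehat K\tr\widehat K\preceq P_{\widehat K}\preceq2pI$ and $M\tr P_{\widehat K}M\preceq(1-\frac1{2p})P_{\widehat K}$.
Strong stability follows with $H=P_{\widehat K}^{-1/2}$.

Next, let $\widehat M=\widehat A+\widehat B\widehat K$, so that $\norm M\le\sqrt{2p}$ and $\norm{\widehat M-M}\le r\sqrt{2p}$.
The formula for the optimal policy of $\widehat\Theta$ can be written as $\widehat K=-\widehat B\tr\widehat P\widehat M$.
Thus
\[
    H_\star(\widehat K-\Kst)=\widehat K+\Bst\tr P^\star M=\Bst\tr P^\star M-\widehat B\tr\widehat P\widehat M~,
\]
which has norm at most $C\vartheta p^{5/2}r$.
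Take the expectation of \eqref{eq:bellman} in the steady state of $\widehat K$, where $\E\norm x^2\le J(\widehat K)\le2pd$.
Since $H_\star\succeq I$,
\[
    J(\widehat K)-J^\star=\E\norm{(\widehat K-\Kst)x}_{H_\star}^2\le2pd\,\norm{H_\star(\widehat K-\Kst)}^2\le C\vartheta^2p^6d\,r^2~.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\Lambda=\kappa_0p\vartheta nT\ge2$.
Fix a large absolute constant $\alpha$, and then an absolute constant $\alpha'$ that is large in terms of $\alpha$.
Set
\[
    \delta=\Lambda^{-10\alpha}~,\qquad
    N_1=\lceil\alpha'p^2n\log\Lambda\rceil~,\qquad
    N_2=N_1+\lceil\sqrt{nT}\rceil~.
\]
The algorithm has three stages, cut off at time $T$:
\begin{enumerate}
    \item Run Algorithm~\ref{alg:warmup} with $(K_0,N_1)$ to obtain $K_1$.
    \item Run Algorithm~\ref{alg:warmup} with $(K_1,N_2)$ to obtain $K_2$.
    \item Play $u_t=K_2x_t$.
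\end{enumerate}
It reverts to $u_t=K_0x_t$ for good if $K_1$ or $K_2$ is undefined or has norm above $\sqrt{2p}$, or if it observes $\norm{x_t}>\Lambda^\alpha$ after the first stage.

\emph{An ideal process.}
Consider a process, driven by the same noise, that never reverts.
Instead, it replaces $K_i$ by $\Kst$ whenever the estimate of stage $i$ is undefined or has error above $r_i=\sqrt{N_1/N_i}/(14p)$.
In this process $K_i$ always satisfies the conclusions of Lemma~\ref{lem:perturb} with $r=r_i$.

Let $\tau=\min\{N_1,1/\gamma_0\}$ and $X=6\vartheta^2\kappa_0^2d\tau$.
By Lemma~\ref{lem:cost}, the first stage has expected cost at most $13\vartheta^2\kappa_0^4nN_1\tau$, and ends with $\E\norm x^2\le X$.
The second has expected cost at most $Cp^3(X+\vartheta^2nN_2)$, and ends with $\E\norm x^2\le2pX+48\vartheta^2p^2d$.
From a state $x$, playing $K_2$ for $j$ rounds costs at most $2p\norm x^2+jJ(K_2)$ in expectation.
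The expected regret of the ideal process is therefore at most
\[
    C\bigl(\vartheta^2\kappa_0^4nN_1\tau+p^3X+\vartheta^2p^3nN_2+\vartheta^2p^6d\,r_2^2\,T\bigr)
    \le C\vartheta^2p^6\bigl(\Psi+\sqrt{n^3T}\bigr)\log^2\Lambda~.
\]

\emph{The two processes rarely differ.}
The expected cost of each warm-up is at most $(\alpha'\Lambda)^C$.
By Lemma~\ref{lem:estimate} and the choice of $\alpha'$, each of the two replacements has probability at most $\delta$.
Draw $\xi_t,\eta_t$ for all rounds, and let $Z=\sum_{t\le T}(\norm{w_t}^2+\norm{\xi_t}^2+\norm{\eta_t}^2)$.
This is a chi-square variable with at most $2nT$ degrees of freedom, so $\Pr[Z>y]\le2^{nT}e^{-y/4}$.
The ideal process uses three strongly stable policies in succession, and hence $\norm{x_t}^2\le\Lambda^CZ$ for all $t\le T$, with $C$ independent of $\alpha$.
For large $\alpha$, it thus crosses the threshold $\Lambda^\alpha$ with probability at most $\delta$.
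So the two processes coincide outside an event $\mathcal B$ of probability at most $3\delta$.

\emph{The cost of failure.}
In each round of the real process, either the policy in use is $K_0$, or $\norm{x_t}\le\Lambda^\alpha$ and the policy has norm at most $\sqrt{2p}$.
The rounds that use $K_0$ form at most two intervals.
Therefore $J_T\le\Lambda^C(\Lambda^{2\alpha}+Z)$ on every path, again with $C$ independent of $\alpha$.
By the Cauchy--Schwarz inequality, $\E[J_T\mathbf 1_{\mathcal B}]\le\Lambda^{3\alpha}\sqrt{3\delta}\le1$.
As costs are nonnegative, the real expected regret exceeds the ideal one by at most $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:isotropic}}\label{app:isotropic}

\begin{proof}
Draw the system \eqref{eq:weak} at random, and write $u_t=K_0x_t+\eta_t$ with $\eta_t=(\eta_t^f,\eta_t^h,\eta_t^v)$.
Let
\[
    N=\bigl\lfloor c_1m\max\{1,\ell^2/\sigma^2\}\bigr\rfloor~,
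    \qquad
    c_1=1/(800\cdot256)~.
\]
For the analysis, let this process run for $N$ rounds even if the warm-up stops earlier.
We show that these rounds are expensive, and yet do not reveal a good policy.

\emph{The cost of $N$ rounds.}
Fix a regular system.
By \eqref{eq:closed}, the vector $\eta_i^v$ contributes $\ell^2\lambda^{t-i-3}G_4G_2F_1\eta_i^v$ to $h_t$ for every $t\ge i+3$.
By regularity and Lemma~\ref{lem:product}, $\norm{G_4G_2F_1}_\frob^2\ge64\norm{G_4G_2}_\frob^2\ge32m$.
The variances of independent contributions add up.
Using \eqref{eq:sum}, $N\ge cm$ and $\sigma^2N\ge c\ell^2m$, we get
\[
    \E J_N\ge c\,\sigma^2\ell^4mN\min\{N,1/\gamma_0\}\ge c\kappa_0^2\Psi~.
\]
By Lemma~\ref{lem:smallball}, $J_N\ge c\kappa_0^2\Psi$ with probability at least $0.99$.

\emph{What they reveal.}
Return to the random system.
Since $a_t+f_t/\ell=\eta_t^f/\ell$, the matrix $G_1$ affects the data only through the vectors $G_1\eta_t^f/\ell+w_t^a$, $t\le N$.
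Let $\mathcal H$ be generated by these vectors and by all of the randomness other than $G_1$ and the $w_t^a$.
By Gaussian linear regression, given $\mathcal H$ we have $G_1=\bar G+\Xi\,\Gamma^{1/2}$.
Here $\bar G$ is fixed, $\Xi$ is standard Gaussian, and
\[
    \Gamma=\Bigl(\frac m{256}I+V\Bigr)^{-1},
    \qquad
    V=\frac1{\ell^2}\sum_{t\le N}\eta_t^f(\eta_t^f)\tr~.
\]
If $\sigma\ge\ell$, then $V$ has rank at most $m/8$.
Otherwise $\E\trace V\le c_1m^2$, and so with probability at least $0.99$ the matrix $V$ has at most $m/8$ eigenvalues above $m/256$.
In both cases, with probability at least $0.99$, at most $m/8$ eigenvalues of $\Gamma$ are below $128/m$.
Assume that this $\mathcal H$-measurable event holds.

\emph{No good policy can be output.}
Suppose that the warm-up stops within $N$ rounds, so that $K_1$ is determined by $\mathcal H$.
We claim that $J(K_1)>\ell^2m/32$ with conditional probability at least $1-me^{-cm}$.
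As $J(K_1)\ge\norm{K_1}_\frob^2$, we may assume $\norm{K_1}_\frob^2\le\ell^2m/32$.

Let $E\in\R^{d\times m}$ embed the block $a$ into the state, and let $K_1^f$ be the rows of $K_1$ that produce $f$.
The closed loop of $K_1$ is
\[
    M_1=\bar M+E\,\Xi\,Y~,
    \qquad
    Y=\Gamma^{1/2}\bigl(E\tr+K_1^f/\ell\bigr)~,
\]
where $\bar M$ and $Y$ are determined by $\mathcal H$, and $\norm Y\le16$.
At most $m/8$ singular values of $K_1^fE/\ell$ exceed $1/2$.
So at most $m/8$ singular values of $I+K_1^fE/\ell$ are below $1/2$.
By Lemma~\ref{lem:product}, at most $m/4$ singular values of $YE$ are below $\sqrt{32/m}$.

Choose a unit vector $y_1$, determined by $\mathcal H$, with $\norm{Yy_1}\ge\sqrt{32/m}$.
Let $y_{t+1}=M_1y_t$ and $q_t=Yy_t$, and let $r_t$ be the distance from $q_t$ to the span of $q_1,\ldots,q_{t-1}$.
Fix $t\le m/4$, and condition also on $\Xi q_1,\ldots,\Xi q_{t-1}$.
By Lemma~\ref{lem:lazy}, $q_{t+1}$ is a fixed vector plus $r_tYE\zeta$, with $\zeta\sim\calN(0,I_m)$.
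After projecting away from $q_1,\ldots,q_t$, the matrix $YE$ retains at least $m/2$ singular values that are at least $\sqrt{32/m}$.
Hence
\[
    r_{t+1}\ge r_t\sqrt{32/m}\;\norm{\mu+\zeta'}
\]
for a fixed $\mu$ and a standard Gaussian $\zeta'$ of dimension $\lceil m/2\rceil$.
By Theorems~\ref{thm:anderson} and~\ref{thm:ds}, the last norm is at least $\sqrt{m/8}$ with probability at least $1-e^{-cm}$, and then $r_{t+1}\ge2r_t$.
If this happens for all $t\le j=\lfloor m/4\rfloor$, then
\[
    J(K_1)\ge\norm{M_1^jy_1}^2\ge\frac{r_{j+1}^2}{256}\ge\frac{4^j}{8m}>\frac{\ell^2m}{32}~,
\]
where we used $\ell^2\le2^{m/128}$ and $m\ge C$.
This proves the claim.

On a regular system $J^\star\le3C_1m$, so that $\ell^2m/32\ge c\kappa_0^2J^\star$.
If instead the warm-up lasts more than $N$ rounds, it pays at least $J_N$.
Thus, with probability at least $0.9$, the system is regular and one of the two alternatives in the theorem holds.
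Averaging over the system completes the proof.
\end{proof}

\end{document}
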